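# Programming by Rewards with a White-Box Synthesizer

Claude

*Autonomous unpublished manuscript*

### Oracle-efficient learning of any finite class of programs from concave rewards

**Abstract.** In programming by rewards (PBR), a decision function must be learned from a black box that returns one noisy reward per execution. Natarajan et al. proved a $T^{-1/4}$ regret bound for linear decision functions and left if-then-else programs open. We reduce PBR, in polynomial time, to ordinary synthesis with explicit costs. The reduction covers any class of $N$ programs with $m$ outputs, and no program in the class needs to be optimal. We assume bounded, concave, Lipschitz rewards, i.i.d. inputs that can be sampled without querying the reward, and an exact synthesizer for the class.

Offline, $\tilde O(m^2\log N/\epsilon^2)$ reward queries give an average of programs whose expected reward is within $\epsilon$ of the best program. This is optimal up to logarithms when $m$ is large, $\epsilon\le 1/(32m)$ and $N$ exceeds a fixed polynomial in $m$.

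Online, the rewards may change adversarially and the learner may play any valid decision. For constant $m$ we obtain average regret $\tilde O(\sqrt{\log N/T})$. For general $m$ the overhead is $(m+1)^{O(\log\log T)}$, or $\mathrm{poly}(m)\,T^{\varepsilon}$ for any fixed $\varepsilon>0$.

## 1 Introduction

A developer needs a routine that reads the state of a service and sets $m$ values, such as timeouts and queue limits. She has a sketch of the routine: an if-then-else program with holes. She also has a synthesizer, which fills the holes if it is told the cost of every decision on each of a list of inputs. But she does not know these costs. She can only run the service with one decision and measure the outcome, and each run is expensive.

Natarajan et al. [17] called this problem *programming by rewards*. Their thesis was that the program should be treated as a white box, so that the price of the black box depends on the number $m$ of decisions. They supported it with a theorem for linear programs and asked for one for trees.

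Earlier work offers three routes.

1. **Gradient methods** [17] are cheap. Their guarantee needs the reward to be concave in the holes, which fails once the program branches.
2. **Exponential weights** tolerate branching, as Saha et al. [19] showed for $m=1$. They maintain a distribution over all programs.
3. **Reductions to an optimization oracle** [1] avoid enumerating programs. They pay for the number of possible decisions, which is exponential in $m$.

We give a reduction of the third kind that exploits concavity in the decisions. Our contributions, under the assumptions of Section 2, are these:

1. An explicit estimator turns one reward into a cost for every decision, for an arbitrary distribution of candidate decisions (Lemma 3).
2. An offline algorithm uses $\tilde O(m^2\log N/\epsilon^2)$ rewards and polynomially many synthesizer calls (Theorem 1). For small $\epsilon$ a lower bound matches it up to logarithms (Theorem 2).
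3. An online algorithm with polynomially many calls has regret $\tilde O\big((m+1)^{3+\log_2\log_2T}\sqrt{\log N/T}\big)$ (Theorem 3).

Learning from fully known costs takes on the order of $\log N/\epsilon^2$ examples in the worst case. So the offline price of the black box is a factor $\tilde O(m^2)$, whatever the programs look like.

**Paper Organization.** Section 2 defines the problem. Section 3 explains how the synthesizer is used, and Section 4 gives the algorithms and theorems. Sections 5 and 6 discuss related work and open questions. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Decision functions

Decisions lie in a compact convex subset $\mathcal K$ of the unit ball of $\mathbb R^m$, and we can project onto $\mathcal K$. Let $\mathcal F$ be a class of $N\ge2$ programs mapping inputs to $\mathcal K$. Their outputs have finite precision: they lie in a known grid $\tau\mathbb Z^m$. The value of $\tau$ affects none of our bounds.

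The motivating example is a sketch in the language Imp of [17], that is, a tree with linear tests and linear leaves. If it has $d$ holes of fixed bit length, then $\log N=O(d)$.

### 2.2 PBR formulation

**Definition 1 (PBR).** In round $t$ an input $x_t\sim\mathcal D$ arrives and the learner chooses $a_t\in\mathcal K$. It observes a reward in $[0,1]$ with conditional mean $r_t(x_t,a_t)$. The function $r_t$ is fixed at the end of round $t-1$ and may depend on the past. Each $r_t(x,\cdot)$ is concave and $G$-Lipschitz, with $G\ge1$. The learner may draw further inputs from $\mathcal D$, without rewards.

In the *online* setting the goal is small regret
$$R_T=\max_{f\in\mathcal F}\frac1T\,\mathbb E\sum_{t=1}^T\big[r_t(x_t,f(x_t))-r_t(x_t,a_t)\big].$$
In the *offline* setting $r_t=r$ for all $t$, and only the value $\mathbb E\,r(x,\bar f(x))$ of a final function $\bar f$ matters.

**Definition 2 (Synthesizer).** An *example* is a pair $(x,c)$, where $c$ is an explicit procedure assigning a cost to each decision. Given examples $(x_i,c_i)$, the synthesizer returns an $f\in\mathcal F$ minimizing $\sum_ic_i(f(x_i))$. Ties are broken by a fixed order on $\mathcal F$.

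This is the usual cost-sensitive optimization oracle, and the costs need not be convex. "Polynomial time" means $\mathrm{poly}(m,T,\log G)$ real operations, projections, samples, program evaluations and synthesizer calls. The notation $\tilde O$ hides powers of $\log(2mGT)$. We work with the convex losses $\ell=1-r$.

## 3 Reduction to White-Box Synthesis

We explore by giving the synthesizer random fake examples along with the real ones.

A *hash* is the function $U(a)=\mathrm{frac}(u_0+\langle u,a\rangle/\tau)$, with $(u_0,u)$ uniform in $[0,1]^{m+1}$. Its values at any two distinct grid points are independent and uniform.

Fix a set of *channels* $\kappa$, each with a rate $\rho_\kappa$ and a size $M_\kappa$, such that $\sum_\kappa\rho_\kappa\le1/2$. A *recipe* specifies a function $\phi_\kappa(x,a)\in[0,1/2]$ for each channel. To run a recipe, pick channel $\kappa$ with probability $\rho_\kappa$, draw $y\sim\mathcal D$ and a hash $U$, and output the example
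$$\big(y,\ a\mapsto M_\kappa\mathbf 1\{U(a)\le\phi_\kappa(y,a)\}\big).$$
With the remaining probability, output nothing. A recipe is *flat* if every $\phi_\kappa$ equals $1/2$.

**Definition 3 (Leader).** A *state* is a list of real examples and a list of recipes. To draw a *leader* $F$, run every recipe afresh and call the synthesizer on the real and fake examples together. The *gap* $\Gamma$ at an input $x$ is the smallest excess objective of a program that disagrees with $F$ at $x$. It is $\infty$ if there is no such program.

Fix a comparator $f^*\in\mathcal F$. The *potential* $\Phi\ge0$ of a state is the expected objective of $f^*$ minus the expected objective of the leader.

**Lemma 1.** (i) *A state consisting of $n$ flat recipes has $\Phi\le(n\ln N\sum_\kappa\rho_\kappa M_\kappa^2)^{1/2}$.*

(ii) *Let $(x,c)$ be a random example with $c\ge0$, independent of the draw of $F$. Adding it, as a real example or through a recipe, changes $\Phi$ in expectation by at most*
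$$\mathbb E\big[c(f^*(x))-c(F(x))+(c(F(x))-\Gamma)_+\big].$$

The next lemma shows that small gaps are rare. Let $n_\kappa(x,a)$ be the sum of $\phi_\kappa(x,a)$ over the recipes in the state.

**Lemma 2.** *Suppose the state has at least $16\ln(N/\delta)$ flat recipes. Let $x\sim\mathcal D$ be fresh and put $a=F(x)$. For every channel $\kappa$ and every function $h$ with values in $[0,1]$,*
$$\mathbb E\big[h(x,a)\mathbf 1\{\Gamma<M_\kappa\}\big]\le16\sqrt{\frac{2\ln N}{\rho_\kappa}\,\mathbb E\frac{h(x,a)^2}{n_\kappa(x,a)}}+\delta .$$

The bound does not depend on the number of decisions.

### 3.1 Learning overview

Each step draws $V$ independent leaders. At an input $x$, their decisions form an empirical distribution $\hat P_x$. From $\hat P_x$ we choose one query and convert its reward into a real example. Lemmas 1 and 2 then show that the leaders do almost as well as $f^*$ on these examples.

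## 4 Learning Algorithms

**Notation.** Write $\bar a=(1,a)\in\mathbb R^{m+1}$. The construction takes a number of stages $L\ge1$ and a margin $\gamma\ge1$. For a large absolute constant $c_0$, set
$$\delta=(2mGT)^{-c_0},\quad \iota=\log_2(1/\delta),\quad D=\lceil10(m+1)\iota\rceil,\quad n_0=\lceil16\ln(N/\delta)\rceil,$$
$$J=\lceil\log_2(T/n_0)\rceil,\quad \beta_j=2^{-j},\quad b_{jl}=\beta_j^{\,1-2^{-l}},\quad \zeta=T^{2^{-L}},$$
$$\lambda=1/(192\,\zeta J\iota D),\qquad \Lambda=5\sqrt\iota/\lambda .$$
We assume $T\ge4n_0$ and $\gamma^L\le T$, since otherwise our upper bounds are trivial. Then $2^J\le T$ and $b_{jL}\le\zeta\beta_j$.

### 4.1 Intuition behind the Algorithms

One query cannot estimate a convex loss everywhere with small variance. It is enough to estimate a lower bound on the loss whose average over the leaders is at least the loss we incur.

A Gaussian query gives a quadratic lower bound. This bound is too low by a curvature term, which is recovered if the leaders spread well beyond the Gaussian in every direction. Branching programs produce clusters and rare outliers, so we use $J$ Gaussians. The $j$th serves all but about a $2^{-j}$ fraction of the leaders.

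Offline, we query every Gaussian equally often. Online, the wide ones must be queried rarely, which gives large costs to outlying decisions. We stabilize the leaders by adding large fake costs to those same decisions.

### 4.2 Turning one reward into a cost

> **Algorithm 1.** Input: a finitely supported distribution $\hat P$ on $\mathcal K$.
>
> 1. For each level $j=1,\dots,J$, start with $S=\delta^2I_{m+1}$ and the function $\nu_j\equiv\beta_j$. Write $Q(a)=\bar a^\top S^{-1}\bar a$ for the current $S$. For each stage $l=1,\dots,L$, repeat the following while $O=\{Q>\gamma^l\}$ has $\hat P(O)>b_{jl}$:
> $$\nu_j\leftarrow\nu_j+\frac{\beta_j\mathbf 1_O}{D\,\hat P(O)},\qquad S\leftarrow S+\mathbb E_{\hat P}\Big[\frac{\bar a\bar a^\top}{Q(a)}\,\Big|\,O\Big].$$
> Let $Q_{jl}$ be the form at the end of stage $l$. Let $S_j$ and $Q_j=Q_{jL}$ be the final values.
> 2. Let $R_j(a)$ be the least power of two that is at least $\sqrt{\max(1,Q_j(a))}$. Let $j(a)$ be the least $j$ with $Q_j(a)\le\gamma^{L+1}$, or $\infty$ if there is none. Set
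> $$\omega_j(a)=\frac{\nu_j(a)}{2JR_j(a)}+\mathbf 1\{j(a)=j\}\Big(1-\sum_{i=1}^J\frac{\nu_i(a)}{2JR_i(a)}\Big).$$
> 3. Set $w_j=\mathbb E_{\hat P}\,\omega_j$, $\ \mu_j=\mathbb E_{\hat P}[\omega_j(a)a]/w_j$, $\ \Pi_j=[-\mu_j\ \ I_m]$ and $\Sigma_j=\lambda^2\Pi_jS_j\Pi_j^\top$.
> 4. Draw level $j$ with a probability $q_j>0$ chosen by the caller. Draw $\xi\sim N(0,I_m)$, put $Z_j=\mu_j+\Sigma_j^{1/2}\xi$, and query the projection $Z_j'$ of $Z_j$ onto $\mathcal K$. Let $Y$ be the observed loss.
> 5. With $z=\Sigma_j^{-1/2}(a-\mu_j)$ and $\alpha=\lambda/(\iota R_j(a))$, put
> $$k_j(a,\xi)=1+\xi\cdot z+\tfrac\alpha4\big((\xi\cdot z)^2-|z|^2\big)-2(|\xi|^2-m).$$
> Return $\hat s(a)=q_j^{-1}\omega_j(a)\,Y\,\mathrm{clip}(k_j(a,\xi))$, clipping to $[-\Lambda R_j(a),\Lambda R_j(a)]$.
>
> If no level is drawn, query any decision and return $\hat s=0$.

The online algorithm needs to know where $\hat s$ can be large. For each level we define $L+1$ quadratic forms in $\bar a$, called *alarms*, with heights $\eta_{jl}\in[1,1/\beta_j]$:

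- $A_{j0}(a)=2\gamma|\bar a|^2$, and $A_{jl}=Q_{jl}/\gamma^l$ for $1\le l<L$. These have $\eta_{jl}=1/b_{j,l+1}$.
- $A_{jL}=Q_{j-1}/\gamma^L$ for $j\ge2$, and $A_{1L}=A_{10}$. These have $\eta_{jL}=1/\beta_j$.

**Lemma 3.** *Algorithm 1 makes at most $D$ updates per level. Its weights satisfy $0<w_j\le3\zeta\beta_j$ and $0\le1-\sum_jw_j\le\zeta\beta_J$. Let $\ell:\mathcal K\to[0,1]$ be the convex $G$-Lipschitz mean loss, and put $\tilde s=\mathbb E\hat s$.*

(a) *For every $a\in\mathcal K$, $\tilde s(a)\le\ell(a)+1/T$.*

(b) *Both $\sum_jw_j\ell(\mu_j)$ and $\sum_jw_j\mathbb E\ell(Z'_j)$ are at most $\mathbb E_{\hat P}\tilde s+1/T$.*

(c) *If $\gamma=1$ and $q_j=1/J$, then $|\hat s|\le3J\Lambda$.*

(d) *Every alarm satisfies $\beta_j\eta_{jl}^2\,\hat P\{A_{jl}>1\}\le2\zeta$. If $q_j=w_j$ and level $j$ is drawn, then*
$$|\hat s|\le\bar s_j:=B\sum_{l=0}^L\eta_{jl}\mathbf 1\{A_{jl}>\gamma\},\qquad B=32J\Lambda\gamma^{L+1/2}.$$

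**Lemma 4.** *There is $V=\mathrm{poly}(m,T,\iota)$ with the following property. Let $\hat P$ be the empirical distribution of $V$ independent draws from any $P$ on $\mathcal K$. Then a random variable $e$ with $\mathbb Ee\le T^{-3}$ bounds $|\mathbb E_P\tilde s-\mathbb E_{\hat P}\tilde s|$ for every $\ell$, and bounds $|P\{A>1\}-\hat P\{A>1\}|$ for every quadratic form $A$.*

### 4.3 Learning offline

> **Algorithm 2.** Take $\gamma=1$ and $L=\lceil\log_2\log_2T\rceil$. Use one channel, with rate $1/2$ and size $M=6J\Lambda$. Start with $T$ flat recipes.
>
> In each round, draw $V$ leaders and observe $x_t$. Run Algorithm 1 on $\hat P_{x_t}$ with $q_j=1/J$, and add the real example $(x_t,\hat s+M/2)$.
>
> Return the average $\bar f$ of all $TV$ leaders.

**Theorem 1.** *In the offline setting of Definitions 1 and 2, Algorithm 2 runs in polynomial time, makes $T$ reward queries, and satisfies*
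$$\max_{f\in\mathcal F}\mathbb E\,r(x,f(x))-\mathbb E\,r(x,\bar f(x))\le\tilde O\Big(m\sqrt{\ln N/T}\Big).$$

Thus $\tilde O(m^2\ln N/\epsilon^2)$ queries suffice for expected error $\epsilon$. For an Imp sketch with $d$ holes this is $\tilde O(m^2d/\epsilon^2)$, and the output is a forest.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $m\ge C$, $N\ge m^C$ and $\epsilon\le1/(32m)$. For some class of at most $N$ trees with constant leaves, every offline algorithm that guarantees expected error at most $\epsilon$ needs $c\,m^2\ln N/(\epsilon^2\ln m)$ reward queries. This holds with $G=1$, unlimited computation and arbitrary output functions into $\mathcal K$.*

### 4.4 Learning online

Take $\gamma=8(m+1)$, $M=2(L+2)B$ and $B_0=2\zeta JM$. Each alarm $\kappa=(j,l)$ gets a channel with
$$\rho_\kappa=\frac{\beta_j}{4(L+1)},\qquad M_\kappa=M\eta_\kappa .$$
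One further channel has $\rho_0=1/4$ and $M_0=(L+2)B_0$.

The alarms change over time, so we record which past alarms cover the present one. For each input $x$ and each alarm channel, keep *buckets* $1,2,\dots$, with quadratic forms $C_1,C_2,\dots$ that are initially zero.

The *index* $k_\kappa(x)$ of the current alarm $A$ is the least $k$ with $A\not\preceq\gamma C_k$. To *insert* $A$ into that bucket, set $C_k\leftarrow A$ if the bucket is empty, and $C_k\leftarrow(mC_k+A)/(m+1)$ otherwise.

> **Algorithm 3.** Start with $n_0$ flat recipes. Repeat until $T$ rounds have been played.
>
> 1. Draw $V$ leaders. They determine the alarms at every input. Put $\phi_0=1/2$ and
> $$\phi_\kappa(x,a)=\tfrac12\min\Big\{1,\sqrt{n_\kappa(x,a)/k_\kappa(x)}\Big\}\,\mathbf 1\{A_\kappa(a)>1\}.$$
> 2. Toss a fair coin.
>    - *Noise step.* Add the recipe $\phi$, and insert the alarms at every input.
>    - *Real step.* Play the next round, with input $x$, by running Algorithm 1 on $\hat P_x$ with $q_j=w_j$. Add the real example $(x,c)$, where
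> $$c=\hat s+\bar s_j+B_0-\sum_iw_i\bar s_i-\chi,\qquad \chi=\sum_{\kappa\ne0}\rho_\kappa M_\kappa\phi_\kappa(x,\cdot).$$
> Omit $\hat s+\bar s_j$ if no level was drawn.

The buckets and recipes at an input are computed on demand, by replaying the stored leaders. This takes polynomial time.

**Theorem 3.** *In the online setting of Definitions 1 and 2, for every integer $L\ge1$, Algorithm 3 runs in expected polynomial time and satisfies*
$$R_T\le\tilde O\Big((8m+8)^{L+2}\;T^{3/2^L}\sqrt{\ln N/T}\Big).$$
*In particular, $L=\lceil\log_2\log_2T\rceil$ gives $R_T\le\tilde O\big((m+1)^{3+\log_2\log_2T}\sqrt{\ln N/T}\big)$.*

For an Imp sketch with $d$ holes and a constant number of decisions, this is $\tilde O(\sqrt{d/T})$. A constant $L$ gives polynomial dependence on $m$, with an exponent of $T$ as close to $-1/2$ as desired.

## 5 Related Work

**PBR.** Saha et al. [19] obtain regret $\tilde O(\sqrt{d/T})$ for one decision by exponential weights, and note that efficient implementation needs more structure. The contribution here is the computational reduction, for arbitrary classes and many decisions.

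**Bandit convex optimization.** This is PBR for constant programs. Bakhtiari et al. [2] recently proved the rate $\tilde O(m^{3/2}/\sqrt T)$. Optimistic surrogates originate with Bubeck, Lee and Eldan [4]. Our single-Gaussian estimator is a variant of those of Lattimore and György [15] and Fokkema et al. [9]. The new part is the decomposition of an arbitrary distribution into levels, which uses a volume argument in the style of Dunagan and Vempala [8]. The hard losses in Theorem 2 follow Bakhtiari, Lattimore and Szepesvári [3].

**Contextual bandits.** Agarwal et al. [1] give the optimal oracle-efficient rate for finitely many actions and stochastic rewards. For adversarial rewards and finitely many actions, the oracle-efficient algorithms of [5, 20] have average regret of order $T^{-1/3}$. Methods for continuous actions [14, 16] use smoothing or Lipschitz continuity and do not exploit concavity. Reductions to regression [10] need a well-specified model of the reward.

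**Perturbed leaders.** The method is due to Kalai and Vempala [13], and fake examples appear in [12, 20]. Lemma 2 is a localized stability bound for this method. Our buckets adapt the counting argument for eluder dimension [18].

**Program synthesis.** Synthesis with white-box quantitative objectives is studied in [6, 7]. Definition 2 idealizes such tools.

## 6 Conclusion and Future Work

For concave rewards and sampleable i.i.d. inputs, a class of programs that can be synthesized from explicit costs can also be learned from black-box rewards.

The online result falls short of the offline one: we do not obtain a bound that is both polynomial in $m$ and $\tilde O(T^{-1/2})$. Exact synthesis is intractable for general trees, so guarantees for approximate synthesizers would be valuable. We do not analyze the gradient method of [17], and we report no experiments.

## A Proofs

### A.1 Proof of Lemma 1

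(i) A flat recipe adds to each program a cost $X\ge0$. Its mean is the same for all programs, and $\mathbb EX^2=\frac12\sum_\kappa\rho_\kappa M_\kappa^2$. For $\theta\ge0$, nonnegativity gives $\mathbb Ee^{\theta(\mathbb EX-X)}\le e^{\theta^2\mathbb EX^2/2}$. Hence $\Phi\le\ln N/\theta+\theta n\,\mathbb EX^2/2$. Optimize over $\theta$.

(ii) After the addition, a program that agrees with $F$ at $x$ exceeds the old minimum by at least $c(F(x))$. Every other program exceeds it by at least $\Gamma$. So the minimum rises by at least $c(F(x))-(c(F(x))-\Gamma)_+$, while the objective of $f^*$ rises by $c(f^*(x))$. ∎

### A.2 Proof of Lemma 2

Drop the subscript $\kappa$, and put $u=\theta h/n$ for some $\theta>0$. Let $\phi_i$ be the function of recipe $i$. Let $I_i$ indicate that this recipe picks channel $\kappa$, with input $y_i$ and hash $U_i$. Define
$$X(f)=\sum_iI_i\big[\phi_i(1-e^{-u})-u\,\mathbf 1\{U_i\le\phi_i\}\big],$$
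where the $i$th bracket is evaluated at input $y_i$ and decision $f(y_i)$. Averaging over the hashes gives $\mathbb Ee^{X(f)}\le1$ for each $f$. Therefore $\mathbb EX(F)\le\ln N$.

We bound the $i$th term of $\mathbb EX(F)$ from below. Condition on $I_i=1$, on $y_i=x$ and on the outcomes of the other recipes. Let $a$ and $\Gamma$ be the leader's decision and the gap at $x$ *without* recipe $i$. Write $\phi=\phi_i(x,a)$ and $u=u(x,a)$. Let $\sigma$ be the probability that the fake example changes the decision.

A change requires $a$ to be penalized. The new decision is then unpenalized, so the bracket is nonnegative. If $\Gamma<M$, a change occurs whenever $a$ is penalized and the runner-up decision is not. Pairwise independence gives $\sigma\ge\frac12\phi\,\mathbf 1\{\Gamma<M\}$.

Using $u-u^2/2\le1-e^{-u}\le u$, the expected bracket is at least
$$(1-\sigma)\phi(1-e^{-u})-(\phi-\sigma)u\ \ge\ u\sigma(1-\phi)-\tfrac12\phi u^2\ \ge\ \phi\Big(\tfrac u4\mathbf 1\{\Gamma<M\}-\tfrac{u^2}2\Big).$$

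Each recipe independently outputs nothing with the same probability $\pi_0\ge1/2$. So an expectation without recipe $i$ equals $1/\pi_0$ times the full expectation restricted to that event. Let $n^0$ be the sum of $\phi_i$ over the recipes that output nothing. Summing over $i$, with $a$ and $\Gamma$ now referring to the full leader, gives
$$\mathbb E\Big[n^0(x,a)\Big(\tfrac u4\mathbf 1\{\Gamma<M\}-\tfrac{u^2}2\Big)\Big]\le\frac{\ln N}\rho .$$

Always $n^0\le n$. For fixed $(x,a)$, a Chernoff bound gives $\Pr[n^0<n/4]\le e^{-n/8}\le\delta/N$. At most $N$ decisions are possible at $x$, so $n^0\ge n/4$ at the leader's decision with probability at least $1-\delta$. Consequently
$$\mathbb E[h\mathbf 1\{\Gamma<M\}]\le16\Big(\frac{\ln N}{\rho\theta}+\frac\theta2\,\mathbb E\frac{h^2}n\Big)+\delta .$$
Optimize over $\theta$. ∎

### A.3 Proof of Lemma 3

Call a quantity *negligible* if it is at most $\delta\cdot\mathrm{poly}(m,G,T,\iota)$, for a polynomial independent of $c_0$. For large $c_0$, each such quantity below is at most $T^{-4}$.

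**A Gaussian inequality.** Let $g:\mathbb R^m\to\mathbb R$ be convex and $G$-Lipschitz. Put $\psi(y)=\mathbb Eg(\xi+y)$ and $H=\nabla^2\psi(0)\succeq0$. We claim that if $0<\alpha\le1/2$ and $\alpha|z|\le1/\iota$, then
$$g(z)\ge\psi(0)+\nabla\psi(0)\cdot z+\tfrac\alpha4z^\top Hz-2\operatorname{tr}H-4G\delta(m+|z|).\tag{1}$$

By mollifying, assume $g$ is smooth. For a unit vector $v$, Gaussian integration by parts gives
$$v^\top\nabla^2\psi(y)v=\mathbb E\big[(v\cdot\xi)\;v\cdot\nabla g(\xi+y)\big]\le G.\tag{2}$$
The function
$$\varphi(y)=e^{|y|^2/2}\,v^\top\nabla^2\psi(y)v=\mathbb E\big[v^\top\nabla^2g(\xi)v\;e^{\xi\cdot y}\big]$$
is log-convex by Hölder's inequality, and is at most $2G$ on the unit ball. For $|y|\le1/\iota$, since $\delta^{-1/\iota}=2$,
$$\varphi(y)\le\varphi(0)^{1-1/\iota}(2G)^{1/\iota}\le\max\{2\varphi(0),4G\delta\}.$$
By translation, $\nabla^2\psi(y)\preceq2\nabla^2\psi(y')+4G\delta I$ whenever $|y-y'|\le1/\iota$.

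Now take $y=\alpha z$, and average the tangent inequality for $g$ at $\xi+y$:
$$g(z)\ge\psi(y)+(1-\alpha)\nabla\psi(y)\cdot z-\operatorname{tr}\nabla^2\psi(y).$$
Convexity and the Hessian comparison give

- $\psi(y)\ge\psi(0)+\alpha\nabla\psi(0)\cdot z$,
- $\nabla\psi(y)\cdot z\ge\nabla\psi(0)\cdot z+\alpha z^\top(H/2-2G\delta I)z$,
- $\operatorname{tr}\nabla^2\psi(y)\le2\operatorname{tr}H+4G\delta m$.

These prove (1).

**The geometry.** An update adds to $S$ a matrix $E\succeq0$ with $\operatorname{tr}(S^{-1}E)=1$ and $\|E\|\le2$. So $\det S$ at least doubles, and after $k$ updates $2^k\le((1+2k)/\delta^2)^{m+1}$. This forces $k<D$. It follows that $\nu_j\le2$, $\mathbb E_{\hat P}\nu_j\le2\beta_j$ and $\|S_j\|\le1+2D$.

The form $Q$ only decreases, and $Q>1$ on $O$. Hence $Q\ge R_j^2/4$ on $O$ at every update, and
$$S_j-\delta^2I\preceq\frac{4D}{\beta_j}\,\mathbb E_{\hat P}\Big[\frac{\nu_j\,\bar a\bar a^\top}{R_j^2}\Big].\tag{3}$$

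The $\omega_j$ are nonnegative. Their sum is at most 1, with equality when $j(a)<\infty$. The stopping rule gives $\hat P\{j(a)>j\}\le b_{jL}\le\zeta\beta_j$. This yields $w_j\le3\zeta\beta_j$ and $1-\sum_jw_j\le\zeta\beta_J$. Also $\hat P\{Q_j\le\gamma^L\}\ge1-2^{-1/2}>1/4$, so
$$w_j\ge\beta_j/(16J\gamma^{L/2}).\tag{4}$$

**Parts (c) and (d).** By definition $|\hat s|\le\Lambda\omega_jR_j/q_j$, and
$$\omega_jR_j\le\frac{\nu_j}{2J}+2\gamma^{(L+1)/2}\mathbf 1\{j(a)=j\}\le3\gamma^{(L+1)/2}.\tag{5}$$
This gives (c).

In stage $l+1$ we have $O\subseteq\{A_{jl}>\gamma\}$, and $A_{j0}>\gamma$ everywhere. Hence $\nu_j\le2\beta_j\sum_{l<L}\eta_{jl}\mathbf 1\{A_{jl}>\gamma\}$. Moreover $j(a)=j$ implies $A_{jL}(a)>\gamma$. With (4) and (5), this gives $|\hat s|\le\bar s_j$.

For $l<L$ we have $\hat P\{A_{jl}>1\}\le b_{jl}=b_{j,l+1}^2/\beta_j$. For $l=L$ we have $\hat P\{A_{jL}>1\}\le2\zeta\beta_j$. This completes (d).

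**Parts (a) and (b).** First let $\ell$ be any nonnegative convex $G$-Lipschitz function on all of $\mathbb R^m$, and define
$$s(a)=\sum_j\omega_j(a)\,\mathbb E[\ell(Z_j)k_j(a,\xi)].$$
Since $I\preceq\Pi_j\Pi_j^\top\preceq2I$, we have $\lambda^2\delta^2I\preceq\Sigma_j\preceq I$. Since $\Pi_j^\top(\Pi_jS_j\Pi_j^\top)^{-1}\Pi_j\preceq S_j^{-1}$, we have $|z|\le R_j/\lambda$, and so $\alpha|z|\le1/\iota$.

Apply (1) to $g(y)=\ell(\mu_j+\Sigma_j^{1/2}y)$, writing $H_j$ for its matrix $H$. By integration by parts, the first four terms on the right of (1) equal $\mathbb E[\ell(Z_j)k_j]$. Weight by $\omega_j$ and use (5) and $\ell\ge0$:
$$s(a)\le\ell(a)+\text{negligible}.\tag{6}$$

Now average $s$ over $\hat P$. The linear terms vanish by the choice of $\mu_j$. Since $\omega_j\alpha\ge\lambda\nu_j/(2J\iota R_j^2)$, inequality (3) and the value of $\lambda$ give
$$\tfrac14\mathbb E_{\hat P}[\omega_j\alpha\,zz^\top]\succeq6\zeta\beta_j\big(I-2\lambda^2\delta^2\Sigma_j^{-1}\big).$$
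As $2w_j\le6\zeta\beta_j$, the quadratic term compensates for $-2w_j\operatorname{tr}H_j$, up to $12\zeta\lambda^2\delta^2\operatorname{tr}(\Sigma_j^{-1}H_j)$.

For a unit eigenvector $v$ of $\Sigma_j$ with eigenvalue $\sigma^2$, the identity in (2) gives $v^\top H_jv\le G\sigma$. So $\operatorname{tr}(\Sigma_j^{-1}H_j)\le mG/(\lambda\delta)$, and
$$\mathbb E_{\hat P}s\ge\sum_jw_j\mathbb E\ell(Z_j)-\text{negligible}.\tag{7}$$

Apply (6) and (7) to $\ell=\operatorname{dist}(\cdot,\mathcal K)$. With (4), they show that each $\mathbb E|Z_j-Z_j'|$ is negligible.

Finally, extend the true loss to $\mathbb R^m$ by $\ell(z)=\min_{y\in\mathcal K}(\ell(y)+G|y-z|)$. This extension is nonnegative, convex and $G$-Lipschitz. For fixed $a$, except with probability $2(m+1)\delta^2$, we have $|\xi\cdot z|\le2\sqrt\iota\,|z|$ and $|\xi|^2\le4m\iota$. In that case $|k_j|\le\Lambda R_j$.

By Cauchy–Schwarz and (5), clipping therefore changes $s(a)$ negligibly. Replacing $\ell(Z_j)$ by $\ell(Z_j')$ in the clipped expression is also negligible. So $\tilde s-s$ is uniformly negligible. Parts (a) and (b) follow from (6), (7) and $\ell(\mu_j)\le\mathbb E\ell(Z_j)$. ∎

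### A.4 Proof of Lemma 4

Goldberg and Jerrum [11] proved the following. If membership in a family of sets with $k$ real parameters can be tested with $t$ arithmetic operations and comparisons, then the family has VC dimension $O(kt)$.

The function $s$ of Section A.3 is computed from $a$ with $\mathrm{poly}(m,\iota)$ such operations and parameters. The parameters are the forms and masses of all updates, together with $\mu_j$, $\Sigma_j^{-1/2}$ and the coefficients in (1). Each $R_j$ takes $O(\iota)$ values, so it can be found by comparisons. By (5), $|s|\le\mathrm{poly}(m,T,\iota)$, and we truncate the parametric family at this bound.

These functions and the indicators $\mathbf 1\{A>1\}$ thus form a class with polynomial range and polynomial VC-subgraph dimension. By the standard VC bound, its expected uniform deviation on $V$ samples is at most $\mathrm{poly}(m,T,\iota)/\sqrt V$. Since $|\tilde s-s|\le T^{-4}$, a polynomial $V$ suffices. ∎

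### A.5 Proof of Theorem 1

Here $\zeta\le2$, so $M=\tilde O(m)$. By Lemma 3(c), every real cost lies in $[0,M]$. Lemma 2 with $h=1$ and $n=T/2$ gives $\Pr[\Gamma<M]=O(\sqrt{\ln N/T})$. Summing Lemma 1 over the rounds and using $\Phi\ge0$,
$$\sum_t\mathbb E\big[\tilde s_t(F_t(x_t))-\tilde s_t(f^*(x_t))\big]\le O\big(M\sqrt{T\ln N}\big),$$
where $F_t$ is a fresh leader from the state before round $t$.

Let $\bar f_t$ be the average of the $V$ leaders of round $t$. The point $\bar f_t(x_t)$ is a convex combination of the $\mu_j$, with weights $w_j$, and one further point of $\mathcal K$, with weight at most $\zeta\beta_J$. Convexity and Lemmas 3(a), 3(b) and 4 give
$$\mathbb E\big[\ell(x_t,\bar f_t(x_t))-\ell(x_t,f^*(x_t))\big]\le\mathbb E\big[\tilde s_t(F_t(x_t))-\tilde s_t(f^*(x_t))\big]+\zeta\beta_J+3/T.$$
Here $\beta_J\le n_0/T\le\sqrt{n_0/T}=\tilde O(\sqrt{\ln N/T})$, and $\bar f_t$ is independent of $x_t$. Average over $t$ and apply convexity once more. ∎

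### A.6 Proof of Theorem 2

Let $\mathcal K$ be the unit ball. Let $\Theta\subseteq\{\pm m^{-1/2}\}^m$ be a standard 8-wise independent sample space of size $m^{O(1)}$. For $\theta\in\Theta$ put
$$\Delta_\theta(a)=\tfrac12\big(\sqrt{1+2/m}-|a-\theta|\big)_+^2,\qquad g_\theta(a)=\tfrac12|a|^2-\Delta_\theta(a).$$
The function $g_\theta$ is convex, because
$$g_\theta(a)=\max\{a\cdot y-|y|^2/2:\ |y-\theta|^2\ge1+2/m\}.$$
Taking $y=(1-\sqrt{1+2/m})\,\theta$ shows that its minimum on $\mathcal K$ is $g_\theta(\theta)=-1/m$.

Write $a=|a|v$ with $|v|=1$. Then
$$\Delta_\theta(a)\le\tfrac12\big(2/m+2a\cdot\theta-|a|^2\big)_+^2\le\tfrac12\big(2/m+(v\cdot\theta)^2\big)^2 .$$
Since $\mathbb E_\theta(v\cdot\theta)^8\le105/m^4$, we get $\mathbb E_\theta\Delta_\theta(a)^2=O(m^{-4})$, uniformly in $a$.

Let the inputs be uniform on $\{1,\dots,n\}$, with $n=\lfloor\ln N/\ln|\Theta|\rfloor$. Let $\mathcal F$ consist of all maps into $\Theta$; each is a tree with $n$ constant leaves. Draw $\theta_1,\dots,\theta_n$ independently. Rewards are Bernoulli with mean $\frac12-8m\epsilon\,g_{\theta_x}(a)$. This mean is 1-Lipschitz and lies in $[1/4,3/4]$.

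Call $x$ *solved* if $\Delta_{\theta_x}(\bar f(x))\ge1/(2m)$. The error is at least $4\epsilon$ at an unsolved input and is nonnegative at every input.

Fix $x$, and stop the algorithm if it attempts more than $8T/n$ queries at $x$. Compare with the null model in which $\Delta_{\theta_x}$ is removed from the reward at $x$. Under the null the run is independent of $\theta_x$, so by Markov's inequality $x$ is solved with probability $O(m^{-2})$. By the chain rule, the divergence from the null to the true model, averaged over $\theta_x$, is
$$O\big((T/n)(m\epsilon)^2m^{-4}\big).$$

Suppose $T\le c'nm^2/\epsilon^2$, with $c'$ small and $m$ large. By Pinsker's inequality, $x$ is solved within the query limit with probability at most $1/4$. At most $n/8$ inputs can exceed the limit. So in expectation at least half of the inputs are unsolved, and the error is at least $2\epsilon$. ∎

### A.7 Proof of Theorem 3

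**The buckets.** Fix an input and an alarm channel. Every alarm matrix has its eigenvalues in $[\delta,\delta^{-2}]$. So does the form of every nonempty bucket, which is a convex combination of its members.

At an insertion into a nonempty bucket, $C_k^{-1}A$ has an eigenvalue above $8(m+1)$. So $\det C_k$ grows by a factor of at least $8(m/(m+1))^m>2$. Each bucket therefore has at most $D$ members, and over the first $t$ steps
$$\sum_{\text{noise steps}}1/k_\kappa(x)\le D(1+\ln t).\tag{8}$$

Next we show that
$$A_\kappa(a)>\gamma\quad\Longrightarrow\quad\phi_\kappa(x,a)\ge1/10.\tag{9}$$
Let $k$ be the current index, and write $n=n_\kappa(x,a)$. If $n\ge k$, the claim is immediate.

Otherwise, each bucket $i<k$ has $C_i(a)>1$, so one of its members exceeds 1 at $a$. The recipe added with that member raised the then-current value of $n$ by at least $\frac12\sqrt{n/k}$. As $n\ge1$ throughout, it raised $\sqrt n$ by at least $1/(5\sqrt k)$. There are $k-1$ such recipes, so now $\sqrt n\ge\sqrt k/5$. This proves (9).

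**One step.** Condition on the past and on the $V$ leaders of the step. Let $F$ be a fresh leader, $x\sim\mathcal D$ and $a=F(x)$. Put
$$W=\sum_\kappa\rho_\kappa M_\kappa\,\mathbb E\big[\phi_\kappa(x,a)\mathbf 1\{\Gamma<M_\kappa\}\big].$$

In a noise step, the added cost has mean $\chi$ plus a constant, and $\mathbb E(c(a)-\Gamma)_+\le W$.

In a real step, the cost has mean $\tilde s+B_0-\chi$. Since $\beta_j\eta_{jl}\le1$, we have $\sum_iw_i\bar s_i+\chi\le B_0$. Hence $0\le c\le B_0+2\bar s_j$, and the upper bound is a sum of $L+2$ nonnegative terms. For any such terms $c_i$,
$$\Big(\sum_ic_i-\Gamma\Big)_+\le\sum_ic_i\mathbf 1\{\Gamma<(L+2)c_i\}.$$
Therefore
$$(c(a)-\Gamma)_+\le B_0\mathbf 1\{\Gamma<M_0\}+\sum_l2B\eta_{jl}\mathbf 1\{A_{jl}(a)>\gamma,\ \Gamma<M_{jl}\}.$$
Average over the level $j$. By (9) and $2B\eta_{jl}w_j\le12\zeta\rho_{jl}M_{jl}$, the expectation is at most $120\zeta W$.

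The coin is fair, so $\chi$ cancels. By Lemma 1(ii), the expected change in $\Phi$ is at most
$$\tfrac12\mathbb E\big[\tilde s(f^*(x))-\tilde s(a)\big]+61\zeta W.\tag{10}$$

**Bounding $W$.** For an alarm channel, $\phi_\kappa^2/n_\kappa\le\mathbf 1\{A_\kappa>1\}/(4k_\kappa)$. Lemmas 3(d) and 4, with $\beta_j\eta_{jl}^2\le T$, give
$$\rho_\kappa M_\kappa^2\,\mathbb E[\phi_\kappa^2/n_\kappa]\le M^2\,\mathbb E_x\big[\zeta/k_\kappa(x)+Te(x)\big].$$
By Lemma 2, this channel contributes at most
$$O\Big(M\sqrt{\ln N\;\mathbb E_x[\zeta/k_\kappa(x)+Te(x)]}\Big)+M\delta$$
to $W$.

The number of steps is a stopping time with mean $2T$. The indices are determined before the coin is tossed. So by (8), the expected sum of $\mathbb E_x[1/k_\kappa(x)]$ over all steps is at most $2D(1+\ln2T)$. By Cauchy–Schwarz, each alarm channel contributes $\tilde O(M\sqrt{\zeta DT\ln N})$ in total.

For channel 0, the count is $(n_0+i)/2$ after $i$ noise steps. The same argument gives a total of $\tilde O(M_0\sqrt{T\ln N})$.

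Before combining these bounds, note that channel 0 enters the real-step estimate with coefficient at most 8, because $B_0\le8\rho_0M_0\phi_0$. So the factor $\zeta$ in (10) is needed only for the alarm channels. Since $M_0=\tilde O(\zeta M)$, the error terms of all steps sum in expectation to
$$\tilde O\big(\zeta^{3/2}M\sqrt{DT\ln N}\big).\tag{11}$$

**Summing up.** We have $\sum_\kappa\rho_\kappa M_\kappa^2\le M_0^2+JM^2/\beta_J$ and $n_0/\beta_J\le2T$. By Lemma 1(i), the initial potential is $\tilde O(\zeta M\sqrt{T\ln N})$, which is within (11).

By Lemmas 3(a), 3(b) and 4, the expected regret of a real step is at most
$$\mathbb E\big[\tilde s(a)-\tilde s(f^*(x))\big]+\zeta\beta_J+3/T .$$
Each step is real with probability $1/2$, and $\zeta\beta_JT\le\zeta\sqrt{n_0T}$. Sum (10) up to the stopping time and use $\Phi\ge0$. This shows that $T R_T$ is bounded by (11).

Finally, $M=\tilde O(\zeta m\gamma^{L+1/2})$ and $D=\tilde O(m)$, so
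$$R_T\le\tilde O\big(\zeta^{5/2}\gamma^{L+2}\sqrt{\ln N/T}\big).$$
This is the first claim. For $L=\lceil\log_2\log_2T\rceil$ we have $\zeta\le2$ and $8^L=O(\log^3T)$, which gives the second. ∎
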